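\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{prp}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Qh}{\widehat Q}

\title{Probabilistic Analysis of Modified Gram--Schmidt Subject to Gaussian Noise, for Input Matrices of Any Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study modified Gram--Schmidt when its coefficients and vector updates carry independent Gaussian errors and its normalizations are exact. Suppose that the input $A\in\R^{m\times n}$ is rank deficient, or that its smallest singular value lies below the noise level, so that the usual error bounds say nothing. How ill-conditioned can the computed basis $\Qh$ be? We find the exact law of $\Qh$ for every $A$, in terms of two independent Gaussian matrices. This law determines the expected loss of orthogonality of each input, within a factor $m/(m-n-1)$ in the squared Frobenius norm and, for $m\ge2n$, within absolute constants in the spectral norm. It also gives $\kappa(\Qh)=1+O(\sqrt{mn}/(m-n+1))$ in probability for every $A$ and every noise level, provided the coefficient errors are at most comparable to the entrywise vector errors. Without coefficient errors, no input yields a worse basis than $n$ independent random unit vectors. This holds exactly for the mean-square Frobenius condition number, and to first order for $\kappa(\Qh)-1$ when $1\ll n\ll m$. Classical Gram--Schmidt admits no such uniform bound.
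\end{abstract}

\section{Introduction}
\subsection{History}
Bj\"orck \cite{bjorck} proved that the basis $\Qh$ computed by modified Gram--Schmidt (MGS) loses orthogonality at most in proportion to $u\kappa(A)$, where $u$ is the unit roundoff. Bj\"orck and Paige \cite{bp} explained this through Sheffield's observation that MGS is Householder QR applied to $A$ with a block of zeros placed on top. Giraud and Langou \cite{gl} showed that $\Qh$ is well conditioned when $u\kappa(A)$ is small enough; see also \cite{prs,paige}. A probabilistic rounding-error analysis of MGS is given by Zou \cite{zou}. To our knowledge, all existing a priori bounds on $\kappa(\Qh)$ require $A$ to have full numerical rank.

A separate line of work shows that random perturbations push a matrix away from rank deficiency. This is known for Gaussian perturbations \cite{sst,bc} and for stochastic rounding \cite{dexter}. In those results the input is perturbed once. The errors of MGS arise during the computation, and they pass through projections that depend on the earlier errors.

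The closest work is that of Lotfi, Langou, and Meysami \cite{llm}. They remark that MGS often returns a usable basis outside the range of the classical estimates, and they propose a Gaussian model with exact normalization. Their multi-step bound \cite[Corollary~7.5]{llm} concerns columns $(x_k+y_k)/\|x_k+y_k\|_2$, where $y_k$ is Gaussian and $x_k$ is exactly orthogonal to the previously computed columns. MGS does not meet this hypothesis. Once orthogonality has been lost, a sweep of projections leaves a component in the span of the earlier columns, and that component can be much larger than the noise. We ask what their noise does to MGS itself when nothing is assumed about $A$.

\subsection{Overview}
Our model contains the coefficient errors that motivate \cite{llm} and the isotropic vector errors analyzed there. Either kind may occur in every elementary projection. To describe the results, take the simplest case, in which one $N(0,\sigma^2I_m)$ vector is added to each column just before normalization. We prove that
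\[
\Qh=X(R-T)^{-1},\qquad R^TR=X^TX+T^TT,\qquad X=A+\sigma G.
\]
Here $G$ is a standard Gaussian matrix, $T$ is an independent strictly upper triangular matrix with $N(0,\sigma^2)$ entries, and $R$ is a Cholesky factor. For $m\ge n+2$ it follows that
\[
2\Lambda\le\E\|\Qh^\dagger-\Qh^T\|_F^2\le\frac{2m}{m-n-1}\Lambda,
\qquad
\Lambda=\sigma^2\sum_{k=1}^n(k-1)\bigl[(A^TA+m\sigma^2I)^{-1}\bigr]_{kk}.
\]
The shift $m\sigma^2I$ makes the loss of orthogonality level off as $A$ approaches singularity. For example, if $m=10^4$ and $n=100$, then $\kappa(\Qh)\le1.75$ with probability above $0.999$, for every $A$ and every $\sigma>0$. These are theorems about independent additive errors. We make no claim about deterministic floating-point rounding.

\subsection{Motivation and problem-solving strategy}
The proofs start from the Householder form of MGS \cite{bp} and add two steps. First, each vector error is completed by artificial Gaussian errors in the triangular factor. These do not affect $\Qh$, but they make the error isotropic on the whole space on which the earlier reflectors act. The backward error then has independent entries. Second, changing the signs of the rows of $T$ preserves both $R$ and the law of $T$. Averaging over these signs gives an identity for the Frobenius norm and a lower bound for the spectral norm.

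\subsection{Paper organization}
Section~\ref{sec:not} defines the model. Section~\ref{sec:det} contains the linear algebra, and Section~\ref{sec:law} proves the exact law. Section~\ref{sec:pinv} estimates the pseudoinverse of a shifted Gaussian matrix. Section~\ref{sec:loss} determines the loss of orthogonality for each input. Section~\ref{sec:cond} bounds the condition number uniformly over all inputs, and Section~\ref{sec:num} evaluates the bounds.

\section{Notation}\label{sec:not}
For $Q$ of full column rank, put $\kappa(Q)=\sigma_{\max}(Q)/\sigma_{\min}(Q)$ and $Q^\dagger=(Q^TQ)^{-1}Q^T$. We measure the loss of orthogonality by
\[
\Delta(Q)=Q^\dagger-Q^T.
\]
Its singular values are $|\sigma_i(Q)-\sigma_i(Q)^{-1}|$. Hence its spectral and Frobenius norms agree with those of $I-Q^TQ$ up to a factor between $\sigma_{\min}(Q)$ and $\sigma_{\max}(Q)$. A semicolon denotes vertical stacking, $Q_{1:k}$ consists of the first $k$ columns of $Q$, and $\preceq$ is the semidefinite order. The letter $G$ always denotes a matrix with independent $N(0,1)$ entries, and $C$ denotes an absolute constant.

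\begin{df}[Noisy MGS]\label{df:mgs}
Fix $A=[a_1,\ldots,a_n]\in\R^{m\times n}$ of any rank, with $m\ge n\ge2$. For $k=1,\ldots,n$, set
\begin{align*}
w_{0k}&=a_k+y_{0k},\\
w_{jk}&=w_{j-1,k}-(q_j^Tw_{j-1,k}+\delta_{jk})q_j+y_{jk},\qquad1\le j<k,\\
q_k&=w_{k-1,k}/\|w_{k-1,k}\|_2.
\end{align*}
The errors $\delta_{jk}\sim N(0,\tau_k^2)$ and $y_{jk}\sim N(0,\sigma_{jk}^2I_m)$ are independent. We assume $\sigma_{k-1,k}>0$; the other variances may vanish. The output is $\Qh=[q_1,\ldots,q_n]$.
\end{df}

Since $y_{k-1,k}$ has a density, the algorithm almost surely does not break down. Define
\[
s_k^2=\sum_{l=0}^{k-1}\sigma_{lk}^2,\qquad
\omega_{jk}^2=\tau_k^2+\sum_{l=j}^{k-1}\sigma_{lk}^2\quad(1\le j<k),\qquad
\theta^2=1+\max_{k\ge2}\frac{\tau_k^2}{s_k^2},
\]
and put $\omega_{jk}=0$ for $j\ge k$. Then $\omega_{jk}$ is nonincreasing in $j$, and $\omega_{jk}\le\theta s_k$. Set
\[
\Sigma=\diag(s_k),\qquad\Omega_j=\diag(\omega_{j1},\ldots,\omega_{jn}),\qquad
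D=\sum_{j=1}^n\Omega_j^2,\qquad H=A^TA+m\Sigma^2.
\]
Dividing $a_k$ and all errors of column $k$ by $s_k$ changes neither $\Qh$ nor any bound below. We may therefore take $\Sigma=I$ in proofs.

The \emph{basic model} is the case in which only the errors $y_{k-1,k}$ are present, so that $\theta=1$. In the basic model with $A=0$, the columns of $\Qh$ are independent and uniform on the unit sphere.

We use Gaussian concentration, the Sudakov--Fernique inequality, and the following standard bounds \cite{ds,versh}. An $m\times n$ matrix $G$ satisfies $\E\|G\|_2\le\sqrt m+\sqrt n$ and $\mathbb P(\sigma_{\min}(G)\le\sqrt m-\sqrt n-r)\le e^{-r^2/2}$. An $n\times n$ strictly upper triangular standard Gaussian matrix $T_0$ satisfies $\mathbb P(\|T_0+T_0^T\|_2>2\sqrt n+r)\le2e^{-r^2/4}$.

\section{Conditioning of a Basis of Householder Vectors}\label{sec:det}
Let $T\in\R^{n\times n}$ be strictly upper triangular, and let $X\in\R^{m\times n}$ have full column rank. Let $R$ be upper triangular with positive diagonal and $R^TR=X^TX+T^TT$. Define
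\[
\Phi(T,X)=X(R-T)^{-1}.
\]
The first lemma identifies this matrix in the construction of \cite{bp}.

\begin{lm}[Householder form]\label{lm:house}
Let $Q=[q_1,\ldots,q_n]$ have unit columns, and put
\[
h_j=(-e_j;q_j)\in\R^{n+m},\qquad O_j=(I-h_jh_j^T)\cdots(I-h_1h_1^T),\qquad O_0=I.
\]
If $O_n[T;X]=[R;0]$ with $R$ upper triangular with positive diagonal, then $Q=\Phi(T,X)$.
\end{lm}

\begin{proof}
Since $\|h_j\|_2^2=2$, the matrix $O_n$ is orthogonal, so $R^TR=X^TX+T^TT$. The range of $I-O_n$ lies in the span of the $h_j$, which consists of the vectors $(-\xi;Q\xi)$. Applying this to the columns of $(I-O_n)[T;X]=[T-R;X]$ gives $X=Q(R-T)$.
\end{proof}

The conditioning of $\Phi(T,X)$ is governed by $TX^\dagger$. Part (i) below is equivalent to Paige's singular-value bound \cite{paige}. Part (ii) shows that this bound is attained on average, up to a factor of two.

\begin{thm}[Two-sided sign-averaging bound]\label{thm:det}
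Let $Q=\Phi(T,X)$, $Z=TX^\dagger$, and $\eta=\|Z\|_2$.
\begin{enumerate}
\item[(i)] We have $Q^TQ=I+U+U^T$, where $U=T(R-T)^{-1}$ is strictly upper triangular. Moreover, $\|\Delta(Q)\|_2\le2\eta$, and
\[
\max\{\sigma_{\max}(Q),\sigma_{\min}(Q)^{-1}\}\le\eta+\sqrt{1+\eta^2}\le1+2\eta.
\]
\item[(ii)] Let $\mathcal E=\diag(\varepsilon_1,\ldots,\varepsilon_n)$ have independent uniform signs, and let $Q_{\mathcal E}=\Phi(\mathcal ET,X)$. Then
\[
\E\|\Delta(Q_{\mathcal E})\|_F^2=2\|Z\|_F^2,\qquad\E\|\Delta(Q_{\mathcal E})\|_2\ge\eta.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $V=R-T$. Then $X^TX=R^TR-T^TT=V^TV+V^TT+T^TV$, which gives the formula for $Q^TQ$. Also $U=ZQ$. If $v$ is a unit right singular vector of $Q$ with singular value $s$, then
\[
|s^2-1|=2|v^TZQv|\le2\eta s.
\]
Thus $|s-s^{-1}|\le2\eta$, which proves (i).

Replacing $T$ by $\mathcal ET$ does not change $R$. Hence $Q_{\mathcal E}^\dagger=RX^\dagger-\mathcal EZ$, and
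\[
\E\|Q_{\mathcal E}^\dagger\|_F^2=\|RX^\dagger\|_F^2+\|Z\|_F^2
=\|XX^\dagger\|_F^2+2\|Z\|_F^2=n+2\|Z\|_F^2.
\]
By (i), $Q_{\mathcal E}$ has unit columns. Therefore
\begin{equation}\label{eq:frob}
\|\Delta(Q_{\mathcal E})\|_F^2=\|Q_{\mathcal E}^\dagger\|_F^2-n,
\end{equation}
and the identity follows.

Column $k$ of $Q_{\mathcal E}$ involves only the leading $k\times k$ block of $R-\mathcal ET$. This block does not depend on $\varepsilon_k$, because $T$ is strictly upper triangular. Consequently $\E[\mathcal EQ_{\mathcal E}^T]=0$, and so $\E[\mathcal E\Delta(Q_{\mathcal E})]=-Z$. Jensen's inequality completes the proof.
\end{proof}

\section{Modified Gram--Schmidt Subject to Gaussian Noise}\label{sec:law}
We now show that noisy MGS computes $\Phi(T,X)$ for a pair with independent entries.

\begin{thm}[Exact law of the computed basis]\label{thm:law}
On an extension of the probability space,
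\[
\Qh=\Phi(T,X),\qquad X=A+G\Sigma,
\]
almost surely, where $T$ is independent of $G$ and has independent entries $T_{jk}\sim N(0,\omega_{jk}^2)$.
\end{thm}

\begin{proof}
Form $h_j$ and $O_j$ from the computed columns. Let
\[
\mathcal V_j=\operatorname{span}\{e_1,\ldots,e_j\}\times\R^m\subseteq\R^{n+m}.
\]
Since $h_1,\ldots,h_j\in\mathcal V_j$, the matrix $O_j$ maps $\mathcal V_j$ onto itself and fixes $\mathcal V_j^\perp$ pointwise.

For $0\le j<k$, introduce independent vectors $z_{jk}\in\R^n$ whose first $j$ entries are independent $N(0,\sigma_{jk}^2)$ variables and whose other entries vanish. Then $(z_{jk};y_{jk})$ is an isotropic Gaussian vector in $\mathcal V_j$. Define
\[
b_{0k}=(0;a_k+y_{0k}),\qquad
b_{jk}=(I-h_jh_j^T)\bigl(b_{j-1,k}-\delta_{jk}(e_j;0)\bigr)+(z_{jk};y_{jk}).
\]
If $(v;w)\in\mathcal V_{j-1}$, then
\begin{equation}\label{eq:step}
(I-h_jh_j^T)(v-\delta e_j;w)=\bigl(v+(q_j^Tw)e_j;\ w-(q_j^Tw+\delta)q_j\bigr).
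\end{equation}
By induction, $b_{jk}$ lies in $\mathcal V_j$ and has lower block $w_{jk}$.

Put $c_k=O_{k-1}^Tb_{k-1,k}$. Because $O_{j-1}$ fixes $(e_j;0)$, the recursion reads
\[
O_j^Tb_{jk}=O_{j-1}^Tb_{j-1,k}-\delta_{jk}(e_j;0)+O_j^T(z_{jk};y_{jk}).
\]
Summing over $j$ gives
\begin{equation}\label{eq:back}
c_k=\Bigl(-\sum_{j=1}^{k-1}\delta_{jk}e_j;\ a_k\Bigr)+\sum_{j=0}^{k-1}O_j^T(z_{jk};y_{jk}).
\end{equation}
Let $\mathcal F_k$ be generated by the errors and auxiliary vectors of the first $k$ columns. The matrices $O_j$ in \eqref{eq:back} are $\mathcal F_{k-1}$-measurable. Conditional on $\mathcal F_{k-1}$, each of them preserves the law of the vector on which it acts, and these vectors are independent. Thus $c_k$ is conditionally Gaussian with mean $(0;a_k)$ and covariance
\[
\diag(\omega_{1k}^2,\ldots,\omega_{nk}^2)\oplus s_k^2I_m.
\]
This law is deterministic, so $c_k$ is independent of $\mathcal F_{k-1}$. Since $c_k$ is also $\mathcal F_k$-measurable, the matrix $[T;X]=[c_1,\ldots,c_n]$ has the stated distribution. In particular, $X$ has full column rank almost surely.

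Finally, write $b_{k-1,k}=(v;w_{k-1,k})$. By \eqref{eq:step} with $\delta=0$,
\[
O_kc_k=(v+\|w_{k-1,k}\|_2e_k;\ 0).
\]
This vector is orthogonal to $h_j$ for $j>k$. Hence $O_n[T;X]=[R;0]$, where $R$ is upper triangular and $R_{kk}=\|w_{k-1,k}\|_2>0$. Lemma~\ref{lm:house} now applies.
\end{proof}

From here on, $T$ and $X$ refer to this representation, and $\eta=\|TX^\dagger\|_2$.

\begin{cor}[Reduction to a Gaussian quotient]\label{cor:red}
For every $A$,
\[
\E\|\Delta(\Qh)\|_F^2=2\,\E\tr\bigl(D(X^TX)^{-1}\bigr),\qquad
\E\eta\le\E\|\Delta(\Qh)\|_2\le2\,\E\eta.
\]
\end{cor}

\begin{proof}
The pairs $(\mathcal ET,X)$ and $(T,X)$ have the same law. Apply Theorem~\ref{thm:det}, and use $\E[T^TT]=D$ together with the independence of $T$ and $X$.
\end{proof}

\subsection{Closed-form check for two columns}
Take $n=2$ and $\Sigma=I$ in the basic model, and let $\gamma=q_1^Tq_2$. The representation gives $\gamma=T_{12}/R_{22}$ and $R_{22}^2=T_{12}^2+\|(I-q_1q_1^T)Xe_2\|_2^2$. Given $q_1$, the ratio $(1-\gamma^2)/((m-1)\gamma^2)$ is therefore noncentral $F$ with $(m-1,1)$ degrees of freedom and noncentrality $\|(I-q_1q_1^T)a_2\|_2^2$. This agrees with \cite[Theorem~6.1]{llm}, as it must, since a single projection does produce an orthogonal vector.

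\section{The Pseudoinverse Subject to Gaussian Noise}\label{sec:pinv}
Throughout this section, $X=A+G$ is $m\times n$ with $m\ge n\ge1$, and $d=m-n+1$. The first lemma follows the method of \cite{sst,bc}. We include the proof because the tail bound in \cite{bc} has a prefactor that grows for nearly square matrices.

\begin{lm}[Directional law and tail bound]\label{lm:tail}
\leavevmode
\begin{enumerate}
\item[(i)] For fixed $v\ne0$, the variable $\|v\|_2^2/(v^T(X^TX)^{-1}v)$ stochastically dominates $\chi_d^2$, and it has this law if $A=0$.
\item[(ii)] For $t>0$, we have $\mathbb P(\|X^\dagger\|_2\ge6t\sqrt m/d)\le t^{-d}$. The same bound holds for any matrix with independent Gaussian columns whose covariances are $\succeq I$.
\end{enumerate}
\end{lm}

\begin{proof}
After a rotation, $v$ is a multiple of $e_1$. The variable in (i) is then the squared distance from the first column to the span of the others. Given the other columns, it is noncentral chi-square with $d$ degrees of freedom, and it is central if $A=0$. This proves (i).

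Let $g\sim N(0,I_n)$ be independent of $X$. The Chernoff bound gives $\mathbb P(\chi_d\le r)\le(r\sqrt{e/d})^d$. The arithmetic--geometric mean inequality gives $\E\|g\|_2^{2d}=n(n+2)\cdots(n+2d-2)\le m^d$. Hence, by (i), for every $\beta>0$,
\[
\mathbb P(\|g^TX^\dagger\|_2\ge\beta\sqrt d)
\le\E\Bigl(\frac{\sqrt e\,\|g\|_2}{\beta d}\Bigr)^d\le\Bigl(\frac{\sqrt{em}}{\beta d}\Bigr)^d.
\]
Given $X$, we have $\|g^TX^\dagger\|_2\ge\|X^\dagger\|_2|\xi|$ with $\xi$ standard normal. The density of $\xi^2$ is log-convex, and hence so is its survival function. Thus $\mathbb P(\xi^2\ge d)\ge\mathbb P(\xi^2\ge1)^d\ge0.3^d$. The left side above is therefore at least $0.3^d\,\mathbb P(\|X^\dagger\|_2\ge\beta)$. Since $\sqrt e/0.3<6$, the bound follows. For larger covariances, split off a standard Gaussian matrix and condition on the remainder.
\end{proof}

The next lemma locates the mean of $(X^TX)^{-1}$ for every $A$. Its one-column analogue is due to Casella and Hwang \cite{ch}.

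\begin{lm}[Mean of the inverse Gram matrix]\label{lm:mean}
Let $n\ge2$, $m\ge n+2$, and $H=A^TA+mI$. Then
\[
H^{-1}\preceq\E(X^TX)^{-1}\preceq\frac{m}{m-n-1}H^{-1},
\]
with equality on the right if $A=0$.
\end{lm}

\begin{proof}
Lemma~\ref{lm:tail}(i) gives integrability and the case $A=0$. The left inequality is Jensen's inequality, since $\E X^TX=H$.

For the right inequality, the singular value decomposition lets us assume $a_k=\sqrt{\lambda_k}\,e_k$. Negating both row $k$ and column $k$ preserves the law of $X$, so $\E(X^TX)^{-1}$ is diagonal. Its $k$th entry is $\E\|Px_k\|_2^{-2}$, where $x_k=Xe_k$ and $P$ projects onto the orthogonal complement of the other columns. Given $P$, the variable $\|Px_k\|_2^2$ is noncentral chi-square with $d$ degrees of freedom and noncentrality $\lambda_k\|Pe_k\|_2^2$.

In the matrix of the other columns, row $k$ is a \emph{centered} Gaussian vector $g^T$, independent of the matrix $B$ of the remaining rows. The Sherman--Morrison formula gives
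\[
\|Pe_k\|_2^2=\bigl(1+g^T(B^TB)^{-1}g\bigr)^{-1}.
\]
By Lemma~\ref{lm:tail}(i), applied to $B$ conditionally on $g$, this variable is stochastically smallest when $\lambda_l=0$ for all $l\ne k$. A noncentral chi-square variable increases stochastically with its noncentrality, so it suffices to treat that case.

Then $P$ is a uniformly distributed projector, and $\|Px_k\|_2^2=\zeta\|x_k\|_2^2$ with $\zeta\sim\operatorname{Beta}(d/2,(n-1)/2)$ independent of $x_k$. We have $\E\zeta^{-1}=(m-2)/(m-n-1)$. Also $\|x_k\|_2^2\sim\chi^2_{m+2J}$, where $J$ is Poisson with mean $\lambda_k/2$. The identity $\lambda_k\E f(J)=\E[2Jf(J-1)]$ gives
\[
(m+\lambda_k)\,\E\|x_k\|_2^{-2}=\E\Bigl[\frac{m}{m-2+2J}+\frac{2J}{m-4+2J}\Bigr],
\]
where the second fraction is read as zero for $J=0$. The bracket equals $m/(m-2)$ for $J=0$. For $J\ge1$ it equals
\[
\frac m{m-2}-\frac{8J(J-1)}{(m-2)(m-2+2J)(m-4+2J)}\le\frac m{m-2}.
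\]
Multiplying by $\E\zeta^{-1}$ proves the claim.
\end{proof}

\section{Loss of Orthogonality Subject to Gaussian Noise}\label{sec:loss}
We can now read off the loss of orthogonality from the input and the noise variances. Neither theorem in this section requires the noise to be small.

\begin{thm}[Mean-square loss of orthogonality]\label{thm:frob}
Let $m\ge n+2$ and $\Lambda=\tr(DH^{-1})$. For every $A$,
\[
2\Lambda\le\E\|\Delta(\Qh)\|_F^2\le\frac{2m}{m-n-1}\Lambda\le\theta^2\frac{n(n-1)}{m-n-1}.
\]
The last two inequalities are equalities in the basic model with $A=0$.
\end{thm}

\begin{proof}
Take $\Sigma=I$, and combine Corollary~\ref{cor:red} with Lemma~\ref{lm:mean}. For the last inequality, use $H\succeq mI$ and $D_{kk}\le(k-1)\theta^2$. Both are equalities in the stated case.
\end{proof}

As in \eqref{eq:frob}, the squared Frobenius condition number $\|\Qh\|_F^2\|\Qh^\dagger\|_F^2$ equals $n^2+n\|\Delta(\Qh)\|_F^2$. Without coefficient errors, its mean therefore never exceeds that of $n$ independent uniform unit vectors.

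The next result treats the spectral norm. The comparison process in its proof is modeled on that of van Handel \cite{vh}.

\begin{thm}[Spectral loss of orthogonality]\label{thm:spec}
Let $m\ge2n$, and put
\[
\Xi=\|D^{1/2}H^{-1/2}\|_2+\|\Omega_1H^{-1/2}\|_F.
\]
For every $A$, we have $\Xi/3\le\E\|\Delta(\Qh)\|_2\le C\,\Xi$.
\end{thm}

\begin{proof}
Take $\Sigma=I$, and set $\mu=\E\|TH^{-1/2}\|_2$. By Corollary~\ref{cor:red}, it suffices to prove
\[
\mu\le\E\eta\le C\mu,\qquad\Xi/3\le\mu\le2\Xi.
\]
Given $T$, choose $x$ with $x^THx=1$ and $\|Tx\|_2=\|TH^{-1/2}\|_2$. Then $\eta\ge\|Tx\|_2/\|Xx\|_2$ and $\E[\|Xx\|_2^2\mid T]=1$. Jensen's inequality gives $\E\eta\ge\mu$.

In the other direction, every $x$ satisfies
\[
\|H^{1/2}x\|_2\le\|Ax\|_2+\sqrt m\|x\|_2\le\|Xx\|_2+(\|G\|_2+\sqrt m)\|x\|_2.
\]
Hence $\|H^{1/2}X^\dagger\|_2\le1+(\|G\|_2+\sqrt m)\|X^\dagger\|_2$. Since $m-n+1\ge\max\{3,m/2\}$, Lemma~\ref{lm:tail}(ii) gives $\E\|X^\dagger\|_2^2\le C/m$. By Cauchy--Schwarz, $\E\|H^{1/2}X^\dagger\|_2\le C$. Independence of $T$ and $X$ then yields $\E\eta\le C\mu$.

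A centered Gaussian vector $\xi$ satisfies $\E\|\xi\|_2\ge\sqrt{2/\pi}\,(\E\|\xi\|_2^2)^{1/2}$. Apply this to $TH^{-1/2}v$ for each fixed unit vector $v$, and to the first row of $TH^{-1/2}$. It shows that $\mu$ is at least $\sqrt{2/\pi}$ times each term of $\Xi$, so $\mu\ge\Xi/3$.

It remains to bound $\mu=\E\sup v^TTx$, where the supremum is over $\|v\|_2\le1$ and $x^THx\le1$. For scalars $s,t$ and vectors $a,b$,
\begin{align*}
\|sa-tb\|_2^2&=(s\|a\|_2-t\|b\|_2)^2+2st(\|a\|_2\|b\|_2-a^Tb)\\
&\le(s\|a\|_2-t\|b\|_2)^2+|st|\,\|a-b\|_2^2.
\end{align*}
Since $\Omega_j^2\preceq\Omega_1^2$ and $\sum_j|v_jv_j'|\le1$, it follows that
\begin{align*}
\E(v^TTx-v'^TTx')^2&=\sum_j\|v_j\Omega_jx-v_j'\Omega_jx'\|_2^2\\
&\le\sum_j\bigl(v_j\|\Omega_jx\|_2-v_j'\|\Omega_jx'\|_2\bigr)^2+\|\Omega_1(x-x')\|_2^2.
\end{align*}
The right side is the increment variance of $\sum_jg_jv_j\|\Omega_jx\|_2+\tilde g^T\Omega_1x$, where $g,\tilde g$ are independent standard Gaussian vectors. By Sudakov--Fernique,
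\[
\mu\le\E\sup_{x^THx\le1}\Bigl(\sum_jg_j^2\|\Omega_jx\|_2^2\Bigr)^{1/2}+\|\Omega_1H^{-1/2}\|_F.
\]
Let $M=\max_kk^{-1}\sum_{j\le k}g_j^2$. The matrices $\Omega_j^2$ are nonincreasing, so summation by parts gives $\sum_jg_j^2\Omega_j^2\preceq MD$. The averages defining $M$ form a reverse martingale with mean one. Thus $\mathbb P(M>t)\le1/t$ and $\E\sqrt M\le2$, which gives $\mu\le2\Xi$.
\end{proof}

\subsection{Comparison with the damage score}
In \cite{llm}, the score $u\|a_k\|_2\sqrt{k-1}/r_{kk}$ is found empirically to identify the columns that lose orthogonality. Theorem~\ref{thm:frob} shows how this score enters the total loss. Suppose $\omega_{jk}=u\|a_k\|_2$ for $j<k$, and let $R_H$ be the upper Cholesky factor of $H$. Then
\[
\Lambda=\|D^{1/2}R_H^{-1}\|_F^2,\qquad
(D^{1/2}R_H^{-1})_{kk}=\frac{u\|a_k\|_2\sqrt{k-1}}{(R_H)_{kk}}.
\]
The score is thus the diagonal of $D^{1/2}R_H^{-1}$ with the shift $m\Sigma^2$ omitted. The off-diagonal entries account for errors inherited from earlier columns.

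\section{QR Factorization of an Arbitrary Matrix}\label{sec:cond}
We turn to bounds that depend neither on $A$ nor on the overall noise level.

\begin{thm}[Uniform condition-number bound]\label{thm:cond}
Let $A\in\R^{m\times n}$ be arbitrary.
\begin{enumerate}
\item[(i)] If $0<r<\sqrt{m-n}-\sqrt n$, then with probability at least $1-2e^{-r^2/2}$,
\[
\kappa(\Qh)\le\Bigl(\eta_0+\sqrt{1+\eta_0^2}\Bigr)^2,\qquad
\eta_0=\frac{\theta(2\sqrt n+r)}{\sqrt{m-n}-\sqrt n-r}.
\]
\item[(ii)] For all $m\ge n$ and $t\ge1$, with probability at least $1-3t^{-\min\{n,m-n+1\}}$,
\[
\kappa(\Qh)\le1+Ct^2\theta^2\frac{\sqrt{mn}}{m-n+1}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $\Sigma=I$. Adding an independent centered Gaussian matrix to $T$ makes all $n^2$ variances equal to $\theta^2$. Jensen's inequality therefore gives $\E\|T\|_2\le2\theta\sqrt n$, and concentration gives
\begin{equation}\label{eq:T}
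\mathbb P\bigl(\|T\|_2>\theta(2\sqrt n+r)\bigr)\le e^{-r^2/2}.
\end{equation}
As in \cite{dexter}, we remove $A$ by a projection. Choose $N\in\R^{m\times(m-n)}$ with orthonormal columns and $N^TA=0$. Then $\sigma_{\min}(X)\ge\sigma_{\min}(N^TG)\ge\sqrt{m-n}-\sqrt n-r$, except with probability $e^{-r^2/2}$. Thus $\eta\le\eta_0$ with the stated probability, and Theorem~\ref{thm:det}(i) proves (i).

For (ii), let $d=m-n+1$ and $p=\min\{n,d\}$. Integrating \eqref{eq:T} gives $(\E\|T\|_2^p)^{1/p}\le4\theta\sqrt n$. Apply Lemma~\ref{lm:tail}(ii) conditionally on $T$, and use $\min\{1,x^d\}\le x^p$. This yields
\begin{equation}\label{eq:eta}
\mathbb P\bigl(\eta\ge24t\theta\sqrt{mn}/d\bigr)\le\E\Bigl(\frac{\|T\|_2}{4t\theta\sqrt n}\Bigr)^p\le t^{-p}.
\end{equation}

For nearly square matrices, the bound $\|\Qh\|_2\le1+2\eta$ is too weak. We therefore split $\Qh=[Q_1,Q_2]$ after column $\ell=\lceil n/2\rceil$. The block $Q_1$ equals $\Phi(T_1,X_1)$, where $T_1$ is the leading $\ell\times\ell$ block of $T$ and $X_1=X_{1:\ell}$.

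For $Q_2$ we use the proof of Theorem~\ref{thm:law}. Let $T_2$ be the trailing block of $T$, and let $X_2$ consist of the last $m$ rows of $O_\ell[c_{\ell+1},\ldots,c_n]$. The matrix $O_\ell$ leaves coordinates $\ell+1,\ldots,n$ unchanged, and the later reflectors do not involve coordinates $1,\ldots,\ell$. After deleting the latter coordinates, Lemma~\ref{lm:house} gives $Q_2=\Phi(T_2,X_2)$ whenever $X_2$ has full column rank.

The column of $X_2$ with index $k$ is the image of the $\mathcal V_\ell$-component of $c_k$ under an $\mathcal F_\ell$-measurable matrix with orthonormal rows. Given $\mathcal F_\ell$, these columns are therefore independent Gaussian vectors, independent of $T_2$, with covariances $\succeq\nu_k^2I$, where $\nu_k=\min\{1,\omega_{\ell k}\}>0$. In particular, $X_2$ has full column rank almost surely. The entries in the corresponding column of $T_2$ have standard deviation at most $\omega_{\ell k}\le\theta\nu_k$. Dividing this column of both $T_2$ and $X_2$ by $\nu_k$ does not change $T_2X_2^\dagger$.

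The argument for \eqref{eq:eta} thus applies to both blocks, with $d$ replaced by an integer at least $\max\{d,m/2\}$. It gives $\|T_iX_i^\dagger\|_2\le48t\theta$ for $i=1,2$, except with total probability $2t^{-p}$. On this event, $\|\Qh\|_2\le2(1+96t\theta)$. Finally,
\[
\kappa(\Qh)-1=(\|\Qh\|_2-1)+\|\Qh\|_2(\|\Qh^\dagger\|_2-1)\le2\eta(1+\|\Qh\|_2),
\]
and \eqref{eq:eta} completes the proof.
\end{proof}

The scale in (ii) is the familiar one for a Gaussian matrix \cite{cd,ds}. In particular, $\kappa(\Qh)=O(n)$ in probability for every square input when $\theta$ is bounded. For tall matrices we can also identify the best constant.

We use Harg\'e's inequality \cite{harge} in the following form. If a random vector $S$ has an even log-concave density with respect to the law of a centered Gaussian vector $S_0$, then $\E f(S)\le\E f(S_0)$ for every convex $f$.

\begin{thm}[Sharp constant for tall matrices]\label{thm:sharp}
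Suppose all $\tau_k=0$. Let $n\to\infty$ and $n/m\to0$, with $A$ and the variances $\sigma_{jk}^2$ depending arbitrarily on $n$. For each $\varepsilon>0$, with probability tending to one,
\[
\kappa(\Qh)\le1+(2+\varepsilon)\sqrt{n/m}.
\]
In the basic model with $A=0$, we also have $\kappa(\Qh)\ge1+(2-\varepsilon)\sqrt{n/m}$ with probability tending to one.
\end{thm}

\begin{proof}
Take $\Sigma=I$, so that $0<\omega_{jk}\le1$ for $j<k$. With $N$ as in the previous proof, write $X^TX=W_1+W_2$, where $W_2=G^TNN^TG$. The matrices $W_1$, $W_2$, and $T$ are independent, $W_1\succeq0$, and $W_2$ is central Wishart with $m-n$ degrees of freedom.

Put $W=W_2+T^TT$ and $\nu=m-2n-1$, and condition on $(W_1,W)$. This fixes $R$, because $R^TR=W_1+W$. By the formula for the Wishart density, the conditional density of $T$ is proportional to
\[
\exp\Bigl(-\frac12\sum_{j<k}(\omega_{jk}^{-2}-1)T_{jk}^2\Bigr)\det(I-B^TB)^{\nu/2},\qquad B=TW^{-1/2},
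\]
on the convex set $\|B\|_2<1$. The first factor is log-concave. Make the linear change of variables $S=TR^{-1}$ on the space of strictly upper triangular matrices. Then
\[
-\log\det(I-B^TB)-\|S\|_F^2=\tr\bigl(S(RW^{-1}R^T-I)S^T\bigr)+\sum_{l\ge2}\frac1l\tr\bigl((B^TB)^l\bigr).
\]
The first term on the right is convex because $W\preceq R^TR$. The others are powers of Schatten norms and are also convex. Hence $S$ has an even log-concave conditional density with respect to the law of $T_0/\sqrt\nu$. Harg\'e's inequality gives
\[
\E\bigl(\sqrt\nu\,\|S+S^T\|_2-2\sqrt n\bigr)_+\le\int_0^\infty2e^{-r^2/4}\,dr<4.
\]
By Markov's inequality, $\|S+S^T\|_2\le(2+o(1))\sqrt{n/m}$ with probability tending to one.

Next, $U=S(I-S)^{-1}$, and $\|S\|_2\le\eta$ because $R^TR\succeq X^TX$. By \eqref{eq:eta} with $t=2$, with probability tending to one we have $\eta=O(\sqrt{n/m})$, and hence $\|U-S\|_2=O(n/m)$. Theorem~\ref{thm:det}(i) now gives $\|\Qh^T\Qh-I\|_2\le(2+o(1))\sqrt{n/m}$, which proves the upper bound.

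In the basic model with $A=0$, the matrix $\Qh$ is a standard Gaussian matrix $G'$ with normalized columns. The empirical eigenvalue distribution of $\sqrt{m/n}\,(G'^TG'/m-I)$ tends to the semicircle law on $[-2,2]$ by \cite{by}. Thus $\kappa(G')\ge1+(2-o(1))\sqrt{n/m}$ in probability. Normalizing the columns changes $\kappa$ by a factor $1+O(\sqrt{(\log n)/m})$ in probability, which is negligible.
\end{proof}

\subsection{Role of the hypotheses}
Some dependence on $\theta$ is necessary. If $A=0$ and $\omega_{jk}=\theta s_k$ for $j<k$, then Theorem~\ref{thm:spec} shows that $\E\|\Delta(\Qh)\|_2$ is of order $\theta\sqrt{n/m}$. For tall matrices, on the other hand, the errors need not be Gaussian. The next result covers uniformly distributed errors, for example.

\begin{prp}[Sub-Gaussian errors]
Suppose that the $\delta_{jk}$ and the entries of the $y_{jk}$ are independent and centered, with the variances of Definition~\ref{df:mgs}. Suppose that each such variable $\xi$ satisfies $\E e^{\lambda\xi}\le\exp(K^2\lambda^2\E\xi^2/2)$ for all real $\lambda$. There is a constant $C_K$ such that, for every $A$ with $m\ge C_K\theta^2n$, with probability at least $1-5e^{-n}$ no breakdown occurs and
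\[
\kappa(\Qh)\le1+C_K\theta\sqrt{n/m}.
\]
\end{prp}

\begin{proof}
Take $\Sigma=I$. If $w_{k-1,k}=0$, let $q_k$ be a fixed unit vector. Use the construction of Theorem~\ref{thm:law} with all $z_{jk}=0$. Let column $k$ of $Y$ be $\sum_jy_{jk}$, and let column $k$ of $F$ be the upper block of $\sum_jO_j^T(0;y_{jk})$. Then $F$ is strictly upper triangular. The range of $O_j^T-I$ lies in the span of $h_1,\ldots,h_j$, so \eqref{eq:back} becomes
\[
T=F-(\delta_{jk})_{j<k},\qquad X=A+Y-\Qh F.
\]
For fixed unit vectors $v,x$, conditioning column by column shows that $v^TFx$ and $v^TTx$ are sub-Gaussian with variance proxies $K^2$ and $K^2\theta^2$. Let $P_A$ project onto the range of $A$. A union bound over $1/4$-nets gives
\[
\|F\|_2\le CK\sqrt n,\qquad\|T\|_2\le CK\theta\sqrt n,\qquad\|P_AY\|_2\le CK\sqrt n,
\]
each except with probability $e^{-n}$. The entries of $Y$ are independent and sub-Gaussian with variance one. Hence $\sigma_{\min}(Y)\ge\sqrt m-CK^2\sqrt n$, except with probability $2e^{-n}$ \cite[Theorem~4.6.1]{versh}. Also $\sigma_{\min}(A+Y)\ge\sigma_{\min}(Y)-\|P_AY\|_2$. For $C_K$ large enough, these events imply
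\[
\sigma_{\min}(A+Y)-2\|F\|_2\ge\sqrt m/2,\qquad\|T\|_2\le\sqrt m/4.
\]

Suppose inductively that $\|\Qh_{1:k-1}\|_2\le2$. The first $k$ columns of $\Qh F$ involve only $\Qh_{1:k-1}$, so $\sigma_{\min}(X_{1:k})\ge\sqrt m/2$. In particular, $\|w_{k-1,k}\|_2=R_{kk}>0$. Lemma~\ref{lm:house} and Theorem~\ref{thm:det}(i) apply to the first $k$ columns with $\eta\le2\|T\|_2/\sqrt m\le1/2$, and they give $\|\Qh_{1:k}\|_2\le2$. At $k=n$ they give $\kappa(\Qh)\le(1+2\eta)^2\le1+6\eta$.
\end{proof}

Two other hypotheses cannot be dropped: the projections must be applied in the modified order, and the input must not depend on the errors.

\begin{prp}[Classical Gram--Schmidt and adaptive inputs]
Let $m\ge n=3$, let $a$ be a unit vector, and let $g_1,g_2,g_3$ be independent $N(0,I_m)$ vectors. Add $\sigma g_k$ to column $k$ just before normalization. Then $\kappa(\Qh)\to\infty$ almost surely as $\sigma\to0$ in each of the following cases:
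\begin{enumerate}
\item[(i)] classical Gram--Schmidt is applied to $[a,a,a]$;
\item[(ii)] MGS is applied to $[a,a,q_2]$, where $q_2$ is the second computed column.
\end{enumerate}
\end{prp}

\begin{proof}
In both cases $q_1\to a$ and $(I-q_1q_1^T)a=-\sigma(I-q_1q_1^T)g_1$. Hence $q_2$ tends to the unit vector $v$ in the direction of $g_2-(I-aa^T)g_1$. Almost surely, $\gamma=a^Tv$ satisfies $0<|\gamma|<1$. Before normalization, the third column tends to $-\gamma v$ in case (i), and to $-\gamma(a-\gamma v)$ in case (ii). Both limits are nonzero and lie in $\operatorname{span}\{a,v\}$. Thus $\Qh$ tends to a matrix of rank two.
\end{proof}

\section{Numerical Summary}\label{sec:num}
Table~\ref{tab} evaluates two of the closed-form results in the basic model. Its entries come from the formulas above; no simulations were run.

\begin{table}[ht]
\centering
\caption{Values valid for every noise level. The last column holds for every $A$ with probability above $0.999$.}\label{tab}
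\begin{tabular}{@{}cccc@{}}
\toprule
$m$&$n$&$\max_A\E\|\Delta(\Qh)\|_F^2$ (Theorem~\ref{thm:frob})&Bound on $\kappa(\Qh)$ (Theorem~\ref{thm:cond}(i), $r=4$)\\
\midrule
$10^3$&$50$&$2.58$&$5.19$\\
$10^4$&$100$&$1.00$&$1.75$\\
$10^6$&$100$&$0.0099$&$1.05$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future research}
Under independent Gaussian errors, the basis computed by MGS has an explicit law for every input. Its loss of orthogonality is determined, up to constants, by the noise variances and the shifted Gram matrix $A^TA+m\Sigma^2$. As a result, its condition number can be bounded with no assumption on the rank or conditioning of $A$.

We have not found the best constant when $n/m\to c\in(0,1)$. In the basic model, Theorems~\ref{thm:frob} and~\ref{thm:sharp} suggest that the largest limiting value of $\kappa(\Qh)$ is $(1+\sqrt c)/(1-\sqrt c)$, the value at $A=0$. Theorem~\ref{thm:cond} proves this only up to a constant factor in $\kappa-1$. Another open direction is stochastic rounding, where the error variances depend on the computed quantities and may vanish.

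\end{document}
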